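\documentclass[12pt]{iopart}
\usepackage{etoolbox}
\csundef{equation*}
\csundef{endequation*}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Sine}{\mathrm{Sine}}
\let\Im\relax
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{An exact random effective potential for the $\gamma$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\gamma$-ensembles are log-gases with pair factor $|x-y||r(x)-r(y)|^{\gamma}$, where $r$ is an increasing $C^1$ diffeomorphism. Their limiting density has been computed by mapping them to a determinantal ($\gamma=1$) ensemble in an effective potential. We show that for $-1<\gamma<1$ the mapping extends to the whole joint distribution of the $N$ levels if the potential is allowed to be random. Among weights without atoms no such mapping exists for $\gamma>1$ and $N\ge2$, while for $5/6<\gamma<1$ and $N\ge4$ every such weight almost surely has correlation dimension $\gamma$. For the Laguerre and Hermite $\beta$-ensembles with $0<\beta<2$ we obtain a random kernel explicitly from independent gamma and normal variables. We also prove that $\Sine_\beta$, for $0<\beta<2$, is a mixture of determinantal projection processes with atomless reference measures.
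\end{abstract}

\maketitle

\section{Introduction}

The classical random matrix ensembles have eigenvalues with joint probability density function (jpd)
\begin{equation}
p(\{x_i\})\propto\prod_{i=1}^Nw(x_i)\prod_{i<j}|x_i-x_j|^{\beta},\qquad w(x)=e^{-NV(x)}.
\label{beta}
\end{equation}
At $\beta=2$ every correlation function is a determinant built from one two-level kernel. This remains true for the Muttalib-Borodin (MB) ensemble \cite{Muttalib,Borodin}, whose pair factor is $|x_i-x_j||x_i^\theta-x_j^\theta|$. Its density \cite{CR} and its hard edge kernel \cite{Wang} are now known for large classes of potentials.

Motivated by three-dimensional disordered conductors, Yadav, Alam, Muttalib and Wang \cite{YAMW}, cited below as YAMW, studied the $\gamma$-ensembles
\begin{equation}
p(\{x_i\};\gamma)=\frac1{Z_\gamma}\prod_{i=1}^Nw(x_i)\prod_{i<j}|x_i-x_j||r(x_i)-r(x_j)|^{\gamma},
\label{model}
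\end{equation}
with $0<\gamma\le1$ and $r(x)=x^\theta$ or $r(x)=e^x$. They found that the limiting density equals that of the $\gamma=1$ ensemble in an effective potential $V_{\rm eff}$, and in \cite{YAMW2} they extended this to all $\gamma>0$. YAMW close with the hope that the same mapping will give the two-level kernel, and with it the gap function and the spacing distribution.

In this work we study how far the mapping can be taken. Apart from weights with atoms, no deterministic weight reproduces (\ref{model}) when $\gamma\neq1$. However, for $-1<\gamma<1$ we construct a \emph{random} potential for which the averaged $\gamma=1$ ensemble is exactly (\ref{model}). When the empirical measure converges, this potential tends to $V_{\rm eff}$. All correlation functions and gap functions thus become averages of determinants. We then prove two restrictions on every such representation by atomless weights. First, none exists for $\gamma>1$. Second, for $N\ge4$ the weight fails to have a locally square integrable density, with positive probability if $3/4<\gamma<1$ and almost surely if $5/6<\gamma<1$.

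For $r(x)=x$, Eq.~(\ref{model}) reduces to (\ref{beta}) with $\beta=1+\gamma$. For the Laguerre, Hermite and circular ensembles with $0<\beta<2$ we find a random kernel in closed form. It is the Christoffel-Darboux kernel of the matrix model \cite{DE,KN} with a different index $\tilde\beta$, given by
\begin{equation}
\frac1\beta=\frac12+\frac1{\tilde\beta}.
\label{dual}
\end{equation}
The representation survives in the bulk limit, where it makes $\Sine_\beta$ a mixture of determinantal processes.

Several ingredients come from earlier work. Trading a pair interaction for a Gaussian field is the Hubbard-Stratonovich transformation. The exponential of our field is Kahane's Gaussian multiplicative chaos \cite{Kahane}, whose moments are well known to be log-gas integrals with a negative exponent \cite{FB}. On the circle we rely on the theorem of Chhaibi and Najnudel \cite{CN} on the Verblunsky coefficients of the chaos. The semi-infinite Hermite matrix was studied in \cite{BFS}. Chaos also arises as a limit of characteristic polynomials \cite{BWW,LN}, and Assiotis and Najnudel \cite{AN} have expressed the $\Sine_\beta$ correlation functions, for all $\beta>0$, through a variant of the stochastic zeta function. To our knowledge the determinantal representations given here, and the restrictions on them, are new.

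Section \ref{sec:2} recalls the case $\gamma=1$. We construct the random potential in Section \ref{sec:3} and prove the restrictions in Section \ref{sec:4}. Section \ref{sec:5} treats the Laguerre and Hermite ensembles. Section \ref{sec:6} gives the bulk kernel, with the passage to the limit carried out in the Appendix.

\section{The two-level kernel for $\gamma=1$}\label{sec:2}

Throughout, $N\ge2$, the levels lie in an open interval $I$, $r\in C^1(I)$ satisfies $r'>0$, and $w$ is continuous and positive on $I$. We assume $Z_\gamma<\infty$ and write $P_\gamma$ for the law (\ref{model}). This covers both models of YAMW. We put
\[
a=1-\gamma,\qquad \Delta(\bx)=\prod_{i<j}(x_j-x_i).
\]

A \emph{weight} is a Radon measure $W$ on $I$ such that
\[
0<Z(W):=\int\Delta(\bx)\Delta(r(\bx))\,W^{\otimes N}(d\bx)<\infty .
\]
It defines the $\gamma=1$ ensemble $Q_W=Z(W)^{-1}\Delta(\bx)\Delta(r(\bx))W^{\otimes N}(d\bx)$. Fixing $N-1$ distinct variables in $Z(W)$ and using Fubini's theorem, we see that $[(1+|x|)(1+|r(x)|)]^{N-1}$ is $W$-integrable. Hence the matrix $g_{jk}=\int x^jr(x)^kW(dx)$, $0\le j,k<N$, exists, and $Z(W)=N!\det g$ by Andr\'eief's identity. By \cite{Borodin}, $Q_W$ is determinantal with respect to $W$, with kernel
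\[
K_W(x,y)=\sum_{j,k=0}^{N-1}(g^{-1})_{kj}\,x^jr(y)^k .
\]

We call a random weight \emph{exact} if $\E\,Q_W=P_\gamma$. The correlation functions $R_k$ and the gap function of the $\gamma$-ensemble are then
\begin{equation}
\begin{aligned}
R_k(x_1,\dots,x_k)\,dx_1\cdots dx_k&=\E\Big[\det\big(K_W(x_i,x_j)\big)_{i,j\le k}\,W(dx_1)\cdots W(dx_k)\Big],\\
P_\gamma(\text{no level in }J)&=\E\det(1-K_W)_{L^2(J,W)} .
\end{aligned}
\label{corr}
\end{equation}
There is always a useless exact weight, namely $\sum_i\delta_{x_i}$ with $\bx$ drawn from $P_\gamma$. This is why we ask for weights without atoms in the next two sections.

Let $\mu$ be the equilibrium measure of (\ref{model}). The effective potential of YAMW is the one for which $\mu$ satisfies the $\gamma=1$ Euler-Lagrange equation. Subtracting the two Euler-Lagrange equations gives, on the support and up to a constant,
\begin{equation}
V_{\rm eff}(x)=V(x)+a\int\ln|r(x)-r(y)|\,d\mu(y).
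\label{Veff}
\end{equation}
We use this formula on all of $I$.

\section{Random effective potential}\label{sec:3}

Let $X$ be the centered Gaussian field on the circle with covariance $-\ln|e^{i\phi}-e^{i\psi}|$, and let $X_\epsilon$ be its mollifications. We need the following standard facts, valid for $0<a<2$ \cite{Kahane,RV,Berestycki,Shamov}.

\begin{itemize}
\item The measures $\exp(\sqrt aX_\epsilon-\frac a2\E X_\epsilon^2)\,d\phi$ converge in probability to a finite random measure $G$, the chaos, which does not depend on the mollification.
\item Almost surely $G$ is atomless, has full support, and is carried by a set of Hausdorff dimension $1-a/2$.
\item For measurable $F\ge0$ one has the Girsanov formula
\begin{equation}
\E\int F(G,\psi)\,G(d\psi)=\int\E F\big(|e^{i\,\cdot}-e^{i\psi}|^{-a}G,\psi\big)\,d\psi .
\label{girsanov}
\end{equation}
\end{itemize}

We transport $G$ to $I$ by the map $\phi(x)=2\arctan r(x)$, and define
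\[
H(dx)=\frac{G(d\phi(x))}{\phi'(x)},\qquad \ell=\sqrt{1+r^2},\qquad h=w\,\ell^{-a(N-1)},
\]
\[
\chi(x,y)=|e^{i\phi(x)}-e^{i\phi(y)}|=\frac{2|r(x)-r(y)|}{\ell(x)\ell(y)},\qquad H_\bx=\prod_{i}\chi(\cdot,x_i)^{-a}H .
\]
Now draw $\bx$ from $P_\gamma$, independently of $X$, and set
\begin{equation}
W=h\,H_\bx .
\label{weight}
\end{equation}
If $w=e^{-NV}$, then $W$ is a multiple of the renormalized exponential $e^{-NV_N(x)}dx$ of the random generalized function
\begin{equation}
V_N(x)=V(x)+\frac aN\sum_{i=1}^N\ln|r(x)-r(x_i)|-\frac1N\Big(\sqrt a\,X(\phi(x))+a\ln\ell(x)\Big).
\label{VN}
\end{equation}

\begin{theorem}\label{thm:1}
Let $-1<\gamma<1$.
\begin{itemize}
\item[(i)] The conditional law of $\bx$ given the weight (\ref{weight}) is $Q_W$. In particular $W$ is exact.
\item[(ii)] The law of $W$ is the law of $hH$ reweighted by $Z(hH)/\E Z(hH)$. Almost surely $W$ is atomless, has support $I$, and is carried by a set of dimension $(1+\gamma)/2$.
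\item[(iii)] Let $w=e^{-NV}$. Suppose that, as $N\to\infty$, the empirical measure converges weakly in probability to a probability measure $\mu$ on $I$ with $\int\ln\ell\,d\mu<\infty$. Then $\int fV_N\to\int fV_{\rm eff}$ in probability for every $f\in C_c(I)$ with $\int f=0$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply (\ref{girsanov}) to the variables $x_1,\dots,x_N$ in turn. The step for $x_i$ multiplies every remaining occurrence of $H$ by $\chi(\cdot,x_i)^{-a}$. Hence, for $F\ge0$,
\[
\E\int F(H,\bx)\,H^{\otimes N}(d\bx)=\int\E F(H_\bx,\bx)\prod_{i<j}\chi(x_i,x_j)^{-a}\,d\bx .
\]
The function $h$ was chosen so that
\[
\Delta(\bx)\Delta(r(\bx))\prod_ih(x_i)\prod_{i<j}\chi(x_i,x_j)^{-a}=\kappa\,p(\bx;\gamma),\qquad \kappa=2^{-aN(N-1)/2}Z_\gamma .
\]
Take $F(H,\bx)=\Psi(hH,\bx)\Delta(\bx)\Delta(r(\bx))\prod_ih(x_i)$ with $\Psi\ge0$. The choice $\Psi=1$ gives $\E Z(hH)=\kappa<\infty$. Also $Z(hH)>0$ almost surely, because $H$ has full support. So $hH$ is a weight, and for general $\Psi$ we get
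\[
\E\bigg[\frac{Z(hH)}{\kappa}\int\Psi(hH,\bx)\,Q_{hH}(d\bx)\bigg]=\E\,\Psi(W,\bx).
\]
This proves (i) and identifies the law of $W$. That law is equivalent to the law of $hH$, so $W$ inherits the almost sure properties of the chaos. This proves (ii).

For (iii), the function $y\mapsto\int f(x)\ln|r(x)-r(y)|\,dx$ is continuous on $I$, and it is bounded because $\int f=0$. Thus the second term of (\ref{VN}), tested against $f$, converges to the second term of (\ref{Veff}). The last term gives a fixed Gaussian variable divided by $N$.
\end{proof}

Part (ii) describes $W$ without reference to the levels. Eq.~(\ref{corr}) therefore expresses all correlations of the $\gamma$-ensemble through a Gaussian field and the determinants of the $\gamma=1$ theory.

\section{Limits on the effective potential}\label{sec:4}

One may ask whether another construction covers $\gamma>1$, or gives a potential that is an ordinary function. To measure roughness we use the energies
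\[
\mathcal I_s(J)=\iint_{J\times J}|x-y|^{-s}\,W(dx)W(dy).
\]
By the correlation dimension of $W$ we mean the supremum of those $s$ for which $\mathcal I_s(J)<\infty$ on all compact $J\subset I$. It equals $1$ if $W$ has a locally square integrable density, and in particular if $W$ comes from a locally bounded potential.

\begin{theorem}\label{thm:2}
Let $W$ be any exact random weight that is almost surely atomless.
\begin{itemize}
\item[(i)] Necessarily $\gamma\le1$. If $\gamma<1$, then $W$ cannot take only finitely many values.
\item[(ii)] If $3/4<\gamma<1$ and $N\ge4$, then for each nonempty open interval $J\subset I$ we have $\mathcal I_\gamma(J)=\infty$ with positive probability.
\item[(iii)] If $5/6<\gamma<1$ and $N\ge4$, then almost surely $\mathcal I_\gamma(J)=\infty$ for every open interval with $W(J)>0$, and $W$ has correlation dimension exactly $\gamma$.
\end{itemize}
\end{theorem}

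\begin{proof}
Let $\omega$ be the image of $(r'/w)W$ under $r$. On compact intervals the energies of $\omega$ and $W$ are comparable, so we work with $\omega$ and keep the notation $\mathcal I_s$. Let $\Pi$ be the underlying probability measure multiplied by $Z_\gamma/Z(W)$. It is $\sigma$-finite and has the same null sets. Dividing $\E Q_W=P_\gamma$ by $\Delta(\bx)\Delta(r(\bx))$ gives
\begin{equation}
\int\omega^{\otimes N}(d\mathbf y)\,d\Pi=|\Delta(\mathbf y)|^{-a}\,d\mathbf y
\label{moment}
\end{equation}
off the diagonals. Since $\omega$ is atomless, neither side charges the diagonals, and (\ref{moment}) holds everywhere.

Take pairwise disjoint compact intervals $J,J_1,\dots,J_{N-k}$ in $r(I)$, and put $\Theta_k=\prod_j\omega(J_j)$. Integrating out $N-k$ variables, we obtain on $J^k$
\begin{equation}
\int\omega^{\otimes k}(d\mathbf y)\,\Theta_k\,d\Pi=g_k(\mathbf y)\prod_{i<j\le k}|y_i-y_j|^{-a}\,d\mathbf y,
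\label{local}
\end{equation}
with $g_k$ smooth and positive. The measure $\omega$ is nonzero and atomless. So for each realization and each point of $r(I)$ there is a choice of intervals with rational endpoints such that the point is interior to $J$ and $\Theta_k>0$. There are only countably many such choices.

(i) Suppose $a<0$. Let $B_1,B_2\subset J$ be intervals of length $\epsilon$ shrinking to two different points. By (\ref{local}), $\int\omega(B_1)\omega(B_2)\Theta_2\,d\Pi$ is of order $\epsilon^2$, whereas $\int\omega(B_i)^2\Theta_2\,d\Pi=O(\epsilon^{2+|a|})$. This contradicts the Cauchy-Schwarz inequality.

Now suppose $a>0$. By (\ref{local}) with $k=1$, any value that $\omega$ takes with positive probability has a locally bounded density. Finitely many such values cannot produce the right side of (\ref{moment}), which is unbounded near the diagonals.

(ii) Here $0<4a<1$. Let $0\le f\le1$ be Lipschitz, supported in the interior of $J$, and equal to $1$ on an interval $J'$. For small $\epsilon$ define
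\[
A_\epsilon=\epsilon^{-\gamma}\iint_{|y_1-y_2|\le\epsilon}f\Big(\frac{y_1+y_2}2\Big)\,\omega(dy_1)\omega(dy_2).
\]
We compute scalar products in $L^2(\Theta_4\Pi)$. For $\epsilon\le\delta$, put $y_{1,2}=u\pm\epsilon s/2$ and $y_{3,4}=v\pm\delta t/2$ in (\ref{local}). Since $\gamma+a=1$, the powers of $\epsilon$ and $\delta$ cancel, and
\[
\langle A_\epsilon,A_\delta\rangle=\int_{[-1,1]^2}\frac{ds\,dt}{|st|^{a}}\iint f(u)f(v)\,g_4(\mathbf y)\prod_{\pm,\pm}\Big|u-v\pm\frac{\epsilon s}2\pm\frac{\delta t}2\Big|^{-a}du\,dv .
\]
Compare the inner integrand with $f(u)f(v)g_4(u,u,v,v)|u-v|^{-4a}$. On $|u-v|\le2\delta$ both have integral $O(\delta^{1-4a})$, by H\"older's inequality. On $|u-v|>2\delta$ they differ by $O(\delta|u-v|^{-1-4a})$, whose integral is again $O(\delta^{1-4a})$. These bounds are uniform in $s$, $t$ and $\epsilon$. Therefore
\[
\langle A_\epsilon,A_\delta\rangle=L+O(\delta^{1-4a})
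\]
with a constant $L>0$. It follows that $A_\epsilon$ converges in $L^2(\Theta_4\Pi)$ to a limit $A$, with
\begin{equation}
\|A\|^2=L>0,\qquad\|A_\delta-A\|^2=O(\delta^{1-4a}).
\label{rate}
\end{equation}
On the event $\mathcal B=\{\mathcal I_\gamma(J)<\infty\}$ we have
\[
A_\epsilon\le\iint_{J^2\cap\{|y_1-y_2|\le\epsilon\}}|y_1-y_2|^{-\gamma}\,\omega(dy_1)\omega(dy_2)\longrightarrow0 .
\]
So $A=0$ almost everywhere on $\mathcal B$. Since $\|A\|>0$, the complement of $\mathcal B$ has positive probability.

(iii) Cut $J'$ into $O(1/\delta)$ intervals of length at most $\delta$. The Cauchy-Schwarz inequality gives $A_\delta\ge C^{-1}\delta^{a}\omega(J')^2$ with a deterministic $C$. As $A$ vanishes on $\mathcal B$, (\ref{rate}) yields
\[
\int_{\mathcal B}\omega(J')^4\,\Theta_4\,d\Pi=O(\delta^{1-6a}).
\]
Here $6a<1$, so letting $\delta\to0$ shows that $\omega(J')\Theta_4=0$ almost surely on $\mathcal B$. Any open interval of positive mass contains rational intervals $J',J,J_j$ as above with $\omega(J')\Theta_4>0$. Its $\gamma$-energy must therefore be infinite.

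Finally, for $s<\gamma$ we have $s+a<1$, and (\ref{local}) gives $\int\mathcal I_s(J)\Theta_2\,d\Pi<\infty$. So almost surely the $s$-energy is finite near every point, and hence on every compact interval.
\end{proof}

Thus an arbitrarily small decrease of $\gamma$ from $1$ forces a fractal weight, already for four levels.

\section{Results for $\theta=1$}\label{sec:5}

We now take $r(x)=x$ and $\beta=1+\gamma\in(0,2)$. Then $Q_W$ is the orthogonal polynomial ensemble of $W$, and $K_W$ is its Christoffel-Darboux kernel. Define
\[
c=\frac2{2-\beta}=\frac2a>1,\qquad s_j=cj-\min(j,N)\quad(j\ge1).
\]
Let $T$ be a semi-infinite Jacobi matrix with diagonal $d_1,d_2,\dots$ and off-diagonal $b_1,b_2,\dots$, and let $W$ be its spectral measure at the first basis vector. We write $\Gamma_s$ for the gamma law with shape $s$ and scale $1$.

\begin{theorem}\label{thm:3}
Let $0<\beta<2$.
\begin{itemize}
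\item[(i)] Let $\nu>-1$ and $z_0=0$, and let $z_{2j-1}\sim\Gamma_{s_j+1+c\nu}$ and $z_{2j}\sim\Gamma_{s_j}$, $j\ge1$, be independent. Put $d_j=z_{2j-2}+z_{2j-1}$ and $b_j^2=z_{2j-1}z_{2j}$. Then $\E Q_W$ is the ensemble (\ref{beta}) on $(0,\infty)$ with $w(x)=x^\nu e^{-x/c}$.
\item[(ii)] Let $d_j$ be standard normal and $b_j^2\sim\Gamma_{s_j}$, all independent. Then $\E Q_W$ is the ensemble (\ref{beta}) on $\R$ with $w(x)=e^{-x^2/2c}$.
\end{itemize}
\end{theorem}

Up to a change of scale, $\nu=0$ is the linear potential used by YAMW. The kernel $K_W$ involves only indices $j\le N$, for which $s_j=\tilde\beta j/2$ with $\tilde\beta$ as in (\ref{dual}). The top $N\times N$ block of $T$ in (ii) is thus the Dumitriu-Edelman matrix of index $\tilde\beta$, read backwards. For example, the GOE is an average of determinantal ensembles whose kernels come from the tridiagonal GUE.

The proof does not use the chaos. We derive loop equations for a finite matrix of size $n$ and continue them polynomially in $n$, in the manner of the replica method.

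\begin{proof}
Almost surely $b_j=O(j)$, so $T$ is essentially self-adjoint by Carleman's criterion and $W$ is well defined. We first treat (i).

\emph{Polynomial dependence.} Let $F=\sum_{\mathbf k}F_{\mathbf k}\bx^{\mathbf k}$ be a symmetric polynomial in $N$ variables. Writing $\Delta$ as a determinant of orthonormal polynomials gives
\[
Q(F):=\int F\,dQ_W=\sum_{\mathbf k}F_{\mathbf k}\det\big[(T^{k_i})_{ij}\big]_{i,j\le N}.
\]
Each term of a determinant is a sum over unions of closed walks, which cross every edge an even number of times. So $Q(F)$ is a polynomial in finitely many $d_j$ and $b_j^2$. The same holds for the moments $m_k=(T^k)_{11}$ of $W$. These polynomials are unchanged if $T$ is finite and large enough.

For real parameters $\delta,\tau,u$ put $\sigma_j=\delta-\tau j-\min(j,N)$. Define a linear functional on polynomials in the $z_j$ by
\[
\Big\langle\prod_jz_{2j-1}^{k_j}z_{2j}^{l_j}\Big\rangle=\prod_j(\sigma_j+u)_{k_j}(\sigma_j)_{l_j},\qquad(s)_k=s(s+1)\cdots(s+k-1).
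\]
Its values are polynomials in $(\delta,\tau,u)$. At the point
\begin{equation}
(\delta,\tau,u)=(0,-c,1+c\nu)
\label{point}
\end{equation}
it is the expectation in (i).

\emph{Finite matrices.} Let $\tau,u>0$ and let $n$ be large. Dumitriu and Edelman \cite{DE} proved the following about the $n\times n$ matrix $T$ built from independent $z_{2j-1}\sim\Gamma_{\tau(n-j)+u}$ and $z_{2j}\sim\Gamma_{\tau(n-j)}$. Its spectral measure is $\sum_iq_i\delta_{\lambda_i}$, where $\lambda$ has density proportional to $|\Delta(\lambda)|^{2\tau}\prod_i\lambda_i^{u-1}e^{-\lambda_i}$ and $q$ is an independent Dirichlet vector with all parameters $\tau$.

We reweight this law by the Hankel determinant
\[
\prod_{j<N}b_j^{2(N-j)}=\sum_{|S|=N}\Delta(\lambda_S)^2\prod_{i\in S}q_i .
\]
By the left side, the $z_j$ remain independent gamma variables, now with shapes $\sigma_j+u$ and $\sigma_j$ for $\delta=\tau n+N$. By the right side and symmetry, for every polynomial $\Psi$ in the $m_k$,
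\[
\langle Q(F)\Psi\rangle=\E_n[F(\lambda_1,\dots,\lambda_N)\Psi].
\]
Here, under $\E_n$, the vector $\lambda$ has density proportional to
\begin{equation}
\Delta(\lambda_1,\dots,\lambda_N)^2\,|\Delta(\lambda_1,\dots,\lambda_n)|^{2\tau}\prod_{i\le n}\lambda_i^{u-1}e^{-\lambda_i},
\label{two}
\end{equation}
and $q$ is an independent Dirichlet vector with parameters $\tau+1$ for $i\le N$ and $\tau$ for $i>N$. These parameters add up to $\delta$.

Put $p_k=\sum_{i\le N}\lambda_i^k$, $t_k=\sum_{i\le n}\lambda_i^k$ and $v_k=\tau t_k+p_k$. The first two Dirichlet moments give
\[
\E_n[m_k\mid\lambda]=\frac{v_k}\delta,\qquad\E_n[m_km_l\mid\lambda]=\frac{v_kv_l+v_{k+l}}{\delta(\delta+1)} .
\]
Consequently, for $k,l\ge0$,
\begin{equation}
\E_n[Fv_k]=\delta\,\langle Q(F)m_k\rangle,\qquad
\E_n[Fv_kv_l]=\delta\,\big\langle Q(F)\big((\delta+1)m_km_l-m_{k+l}\big)\big\rangle .
\label{divisible}
\end{equation}
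The point is that both right sides are divisible by $\delta$.

\emph{Loop equations.} Let $\mathcal L_k=\sum_{i\le N}\lambda_i^{k+1}\partial_i$ and $S_k(p)=\sum_{l=0}^kp_lp_{k-l}-(k+1)p_k$. For $k\ge0$, integrate by parts in (\ref{two}) along the vector field $\sum_{i\le n}\lambda_i^{k+1}\partial_i$. There are no boundary terms, since $\tau,u>0$. We obtain
\begin{equation}
\E_n\Big[\mathcal L_kF+F\big\{S_k(p)+\tau S_k(t)+(k+u)t_k-t_{k+1}\big\}\Big]=0 .
\label{loopn}
\end{equation}
Substitute $t_l=(v_l-p_l)/\tau$, multiply by $\tau$, and apply (\ref{divisible}) to every term containing a factor $v_l$. This gives
\[
\Big\langle Q\Big(\tau\mathcal L_kF+F\Big\{(\tau+1)\sum_{l=0}^kp_lp_{k-l}-(k+u)p_k+p_{k+1}\Big\}\Big)\Big\rangle=\delta\,\mathcal R(\delta,\tau,u),
\]
where $\mathcal R$ is a polynomial that does not depend on $n$. For each $\tau,u>0$ this holds at infinitely many values $\delta=\tau n+N$. It is therefore an identity between polynomials, and we may evaluate it at (\ref{point}). The right side vanishes there. Dividing by $-c$ and using $1-1/c=\beta/2$, we find
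\begin{equation}
\E\,Q\Big(\mathcal L_kF+F\Big\{\frac\beta2S_k(p)+(k+1+\nu)p_k-\frac1c\,p_{k+1}\Big\}\Big)=0 .
\label{loop}
\end{equation}

Integration by parts shows that the ensemble (\ref{beta}) with $w=x^\nu e^{-x/c}$ satisfies the same equations. They express the mean of $Fp_{k+1}$ through means of symmetric polynomials of lower degree. The power sums generate all symmetric polynomials and both laws are symmetric, so the two laws have the same moments. The ensemble (\ref{beta}) has a finite exponential moment and is determined by its moments. This proves (i).

For (ii), define $\langle\cdot\rangle$ by giving $d_j$ the standard normal moments and $b_j^2$ the moments $(\sigma_j)_k$. The Hermite model of \cite{DE} has standard normal $d_j$ and $b_j^2\sim\Gamma_{\tau(n-j)}$. Its spectral measure is as above, with $e^{-\lambda^2/2}$ in place of $\lambda^{u-1}e^{-\lambda}$. Eq.~(\ref{loopn}) now holds for $k\ge-1$, with $S_{-1}=0$ and with last two terms $(k+1)t_k-t_{k+2}$. The same substitution gives (\ref{loop}) with last two terms $(k+1)p_k-p_{k+2}/c$. These are the loop equations for $w=e^{-x^2/2c}$, and we conclude as before.
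\end{proof}

\section{Bulk kernel}\label{sec:6}

Our last example is the bulk limit of the $\beta$-ensembles, the $\Sine_\beta$ process, normalized to density $1/2\pi$. We reach it through the circular ensemble, whose jpd is proportional to $\prod_{i<j}|e^{i\phi_i}-e^{i\phi_j}|^\beta$ on $(-\pi,\pi]^N$. We keep $a=2-\beta$ and $c=2/a$, and use four known results.

\begin{itemize}
\item[(A)] \cite[Theorem 2.1]{CN} The Verblunsky coefficients $\alpha_0,\alpha_1,\dots$ of $G$ are independent and rotation invariant, with $|\alpha_{j-1}|^2\sim\mathrm{Beta}(1,cj)$. The total mass of $G$ is $2\pi\prod_{j\ge1}(1-|\alpha_{j-1}|^2)^{-1}(1-\frac1{cj})$.
\item[(B)] \cite[Theorems 1 and 41]{VV} The circular ensembles can be coupled so that, almost surely and locally uniformly on $\mathbb C$,
\[
\zeta_N(x):=e^{-ix/2}\prod_{j=1}^N\frac{1-e^{i(x/N-\phi_j)}}{1-e^{-i\phi_j}}\longrightarrow\zeta(x).
\]
The limit is the stochastic zeta function. Its zeros are simple and form a $\Sine_\beta$ process.
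\item[(C)] \cite{LV} Let $\Phi_N$ be the monic orthogonal polynomial of degree $N$ for independent rotation invariant coefficients with $|\alpha_{j-1}|^2\sim\mathrm{Beta}(1,\tilde\beta j/2)$. This is the characteristic polynomial of the truncated circular $\tilde\beta$-ensemble. Then $E_N(x)=e^{-ix/2}\Phi_N(e^{ix/N})/\Phi_N(1)$ converges in law, locally uniformly, to the structure function $\mathcal E_{\tilde\beta}$ of \cite{VV}. This is a random entire function with $\mathcal E_{\tilde\beta}(0)=1$, and $\Im\mathcal E_{\tilde\beta}'(0)\ne0$ almost surely \cite[Remark 46]{VV}.
\item[(D)] \cite{NV} The number of points of the circular ensemble in an arc of length $L/N$ has variance at most $C_\beta\ln(2+L)$.
\end{itemize}

Let $M(dy)=(1+y^2)^{1+a/2}G(d\phi)$, with $y=\tan(\phi/2)$, be the chaos on the line.

\begin{theorem}\label{thm:4}
Let $0<\beta<2$ and let $\tilde\beta$ be given by (\ref{dual}). There is a coupling of a $\Sine_\beta$ process $\Lambda$, a copy $\mathcal E$ of $\mathcal E_{\tilde\beta}$ and a random Radon measure $m$ on $\R$ with the following properties.
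\begin{itemize}
\item[(i)] Given $(\mathcal E,m)$, the process $\Lambda$ is determinantal with respect to $m$, with kernel
\begin{equation}
k(x,y)=\frac{\Im\big(\mathcal E(x)\overline{\mathcal E(y)}\big)}{\pi(x-y)} .
\label{bulk}
\end{equation}
\item[(ii)] Almost surely $k$ is the kernel of an orthogonal projection in $L^2(m)$.
\item[(iii)] The measure $m$ is a random positive multiple of $|\zeta|^{\beta-2}M$, where $\zeta$ has zero set $\Lambda$ and $M$ is independent of $\zeta$. In particular $m$ is atomless and has full support.
\end{itemize}
\end{theorem}

For $\mathcal E(x)=e^{ix/2}$, Eq.~(\ref{bulk}) is the sine kernel.

\begin{proof}
Draw the $\phi_j$ from the circular ensemble, independently of $G$, and let $W=\prod_j|e^{i\,\cdot}-e^{i\phi_j}|^{-a}G$. The proof of Theorem \ref{thm:1} applies with $h=1$ and pair factor $|e^{i\phi_i}-e^{i\phi_j}|^2$. It shows that, given $W$, the points form the orthogonal polynomial ensemble of $W$ on the circle. It also shows that $W$ has the law of $G$ reweighted by the Toeplitz determinant
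\[
(\text{total mass})^N\prod_{j=1}^{N-1}(1-|\alpha_{j-1}|^2)^{N-j}.
\]
By (A), this equals $\prod_{j\le N}(1-|\alpha_{j-1}|^2)^{-j}$ times a function of $\alpha_N,\alpha_{N+1},\dots$. So the first $N$ coefficients of $W$ are independent and rotation invariant, with $|\alpha_{j-1}|^2\sim\mathrm{Beta}(1,(c-1)j)$. Since $c-1=\tilde\beta/2$, statement (C) applies to $W$.

Let $\varphi_N$ be the orthonormal polynomial of degree $N$ for $W$, and let $m_N$ be the image of $2\pi N|\varphi_N(1)|^2W$ under $x=N\phi$. The Christoffel-Darboux kernel is
\[
\frac{\varphi_N^*(z)\overline{\varphi_N^*(z')}-\varphi_N(z)\overline{\varphi_N(z')}}{1-z\overline{z'}},\qquad\varphi_N^*(z)=z^N\overline{\varphi_N(z)}\quad(|z|=1).
\]
Put $z=e^{ix/N}$ and $z'=e^{iy/N}$, and drop a phase that cancels in determinants. We find that, given $W$, the points $N\phi_j$ are determinantal with respect to $m_N$, with the projection kernel
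\begin{equation}
k_N(x,y)=\frac{\Im\big(E_N(x)\overline{E_N(y)}\big)}{2\pi N\sin\frac{x-y}{2N}} .
\label{kN}
\end{equation}
By (C), $k_N$ converges in law to (\ref{bulk}), locally uniformly. It remains to control $m_N$ and to show that the projection property is not lost in the limit. This is done in the Appendix.
\end{proof}

\section{Summary and conclusion}\label{sec:7}

For $-1<\gamma<1$, the reduction of the $\gamma$-ensemble to $\gamma=1$ holds for the full jpd, with a random potential whose limit is the $V_{\rm eff}$ of YAMW. For atomless weights it stops at $\gamma=1$, although the reduction of the density does not. Just below $\gamma=1$, and for $N\ge4$, every such weight is fractal. For the Laguerre, Hermite and circular ensembles with $0<\beta<2$, and for $\Sine_\beta$, the random kernel is explicit and is governed by the index $\tilde\beta$.

Two questions remain. We do not know whether the thresholds $3/4$ and $5/6$ in Theorem \ref{thm:2} are sharp, and in particular whether a continuous random potential can be exact for $\gamma\le3/4$. We also expect (\ref{bulk}), with $\beta=1+\gamma$, to be the bulk limit of $K_W$ when $\theta\ne1$, but we have not proved this.

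\section*{Appendix}

Here we finish the proof of Theorem \ref{thm:4}. Measures on $\R$ carry the vague topology.

\emph{The shape of $m_N$.} The field $Y(y)=X(2\arctan y)$ has covariance $-\ln|y-y'|$ up to terms depending on one variable, so its law modulo additive constants is dilation invariant. Its mollifications have variance $\ln[(1+y^2)/\epsilon]+\text{const}+o(1)$. Hence $M$ is a constant multiple of $\lim\epsilon^{a/2}e^{\sqrt aY_\epsilon}dy$, and its law modulo multiplicative constants is dilation invariant.

Put $x_N(y)=2N\arctan(y/2N)$. It follows that, jointly with $\zeta_N$ and modulo multiplicative constants, $m_N$ has the law of the image under $x_N$ of
\begin{equation}
|\zeta_N(x_N(y))|^{-a}\,(1+y^2/4N^2)^{-1-a/2}\,M(dy).
\label{shape}
\end{equation}
Here $M$ is independent of the coupled sequence in (B), on which we now condition.

Away from the zeros of $\zeta$, the density in (\ref{shape}) converges locally uniformly to $|\zeta|^{-a}$. Near a zero $\lambda$, the function $\zeta_N\circ x_N$ has a real zero $y_N\to\lambda$, and $|\zeta_N(x_N(y))|\ge C^{-1}|y-y_N|$ for large $N$. By rotation invariance of $G$, the mass that (\ref{shape}) gives to $|y-y_N|<\eta$ is at most a constant times a variable distributed as
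\[
\int_{|\phi|<2\eta}|\phi|^{-a}\,G(d\phi).
\]
This integral is almost surely finite, by (\ref{girsanov}) and rotation invariance, so it tends to zero with $\eta$. The same bound holds for $|\zeta|^{-a}M$ near $\lambda$. Thus (\ref{shape}) converges in probability to $|\zeta|^{-a}M$, an atomless Radon measure with full support. So does its image under $x_N$.

Write $m_N=C_N\hat m_N$ with $\hat m_N([-1,1])=1$. We have shown that $(\zeta_N,\hat m_N)$ converges in law to $(\zeta,\hat m)$, where $\hat m$ is $|\zeta|^{-a}M$ normalized in the same way.

\emph{The normalization.} Pass to a subsequence along which $(\zeta_N,E_N,\hat m_N)$ converges jointly in law. The mean number of rescaled points in $[-1,1]$ is
\[
\E\Big[C_N\int_{-1}^1k_N(x,x)\,\hat m_N(dx)\Big]=\frac1\pi .
\]
The integral converges in law to $\int_{-1}^1k(x,x)\hat m(dx)$. This is almost surely positive, because $k(x,x)\ge0$, $k(0,0)=\Im\mathcal E'(0)/\pi\neq0$, and $\hat m$ has full support. So $C_N$ is tight. Along a further subsequence, $(\zeta_N,E_N,m_N)$ converges in law to $(\zeta,\mathcal E,m)$ with $m=C_\infty\hat m$ and $0\le C_\infty<\infty$. Let $\Lambda$ be the zero set of $\zeta$.

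\emph{Proof of (i) and (iii).} Let $f\in C_c(\R)$ with $0\le f\le1$, and let $\Psi$ be bounded and continuous. By (\ref{kN}),
\[
\E\Big[\Psi(E_N,m_N)\prod_j\big(1-f(N\phi_j)\big)\Big]=\E\Big[\Psi(E_N,m_N)\det(1-fk_N)_{L^2(m_N)}\Big].
\]
The product and the determinant both lie in $[0,1]$. The product passes to the limit by Hurwitz's theorem. The Fredholm series of the determinant converges term by term and is dominated by Hadamard's inequality. Hence
\[
\E\Big[\prod_{\lambda\in\Lambda}(1-f(\lambda))\,\Big|\,\mathcal E,m\Big]=\det(1-fk)_{L^2(m)},
\]
which is (i). On the event $C_\infty=0$ the process $\Lambda$ would be empty. So $C_\infty>0$ almost surely, and (iii) follows.

\emph{Proof of (ii).} Work on the circle of length $2\pi N$, where the measure $\rho_N=\E[k_N(x,y)^2m_N(dx)m_N(dy)]$ is rotation invariant. For an arc $J$ of integer length $L$, the projection property and (D) give
\[
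\rho_N(J\times J^c)=\E\Var(\#J\mid W)\le\Var(\#J)\le C_\beta\ln(2+L).
\]
So the pairs with $x$ in a given unit interval and $y$ at distance more than $L$ from $x$ have $\rho_N$-mass at most $C_\beta L^{-1}\ln(2+L)$. Now take $J=[-n,n]$ and $J_L=[-n-L,n+L]$ with $n$ an integer. For large $N$, the nonnegative variable
\[
\int_Jk_N(x,x)\,m_N(dx)-\iint_{J\times J_L}k_N(x,y)^2\,m_N(dx)m_N(dy)
\]
has mean at most $2nC_\beta L^{-1}\ln(2+L)$. Since $m$ is atomless, it converges in law to the same expression in $(k,m)$. Applying Fatou's lemma and then letting $L\to\infty$, we obtain almost surely
\begin{equation}
\int_Jk(x,x)\,m(dx)=\iint_{J\times\R}k(x,y)^2\,m(dx)m(dy).
\label{trace}
\end{equation}

For real $f\in C_c(\R)$, the inequalities
\[
0\le\iint f(x)k_N(x,y)f(y)\,m_N(dx)m_N(dy)\le\int f^2\,dm_N
\]
pass to the limit. So $k$ defines an operator $\mathcal K$ on $L^2(m)$ with $0\le\mathcal K\le1$. By Mercer's theorem and (\ref{trace}), the nonnegative operator $1_J(\mathcal K-\mathcal K^2)1_J$ has trace zero for every $n$. Therefore $\mathcal K^2=\mathcal K$. \qed

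\end{document}
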